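# Global Average Treatment Effects for Experiments That Never Switch a User

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms often require that a user who has been placed in one arm of an experiment stay there. Under marketplace interference, however, the global average treatment effect (GATE) depends on how outcomes respond to the treated share of traffic, and a fixed split holds that share constant. We ask how far the share can be moved by choosing each user's arm at her first visit. Let $M(s)$ be the share of traffic at time $s$ that comes from users not seen before, and let $H=\int_0^nM(s)^2ds$ for an $n$-day experiment. With Poisson visits, we prove that the integrated squared variation of the treated share is at most $H/e$, even for adaptive designs that know every user's visit rate. The constant is sharp, and simple alternation achieves $H/4$. For a varying coefficient decision process observed through aggregates, we derive matching minimax rates and a finite-sample test. In a large market whose number of distinct users grows like $n^\alpha$, the GATE is consistently estimable if and only if $\alpha\ge1/2$. For responses of degree $r$, the threshold is $1-1/(2r)$.

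## 1 Introduction

In an individualized randomized experiment, each user receives one policy and keeps it. Platforms value this property, because a subsidy that appears and disappears is a different product from the one they plan to launch. We call a design *sticky* if no user ever experiences both arms. The quantity that decides the launch is the GATE, which compares treating the whole market with treating none of it.

Our starting point is the ridesharing study of Yu et al. (2026). Passengers are split once, only hourly group averages are recorded, and the two groups compete for the same drivers. Interference enters the model through the treated fraction $f_d(t)$ in interval $t$ of day $d$, and the GATE is computed by setting this fraction to one and to zero. The accompanying theory assumes that the regressors, which include $f_d(t)$ and an intercept, have a nonsingular second-moment matrix across days. A split made once leaves $f_d(t)$ constant. This raises a question: **how much can $f_d(t)$ vary if no user is ever switched, and is that enough to learn the GATE?**

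Some variation is possible. A user's arm need not be decided until she first opens the app, so the platform can treat today's newcomers and put tomorrow's in control.

**Challenges.** Three features make the problem difficult. First, each assignment is permanent, so using the freedom to steer also consumes it. Second, frequent users are committed almost immediately and rare users much later, and a design may coordinate these groups in any way. Third, the design may adapt to outcomes, so a lower bound must hold along every path that it can produce.

**Contributions.** We obtain four results.

(i) **A sharp limit on identifying variation.** For every population, the largest variation of the treated share lies between $H/4$ and $H/e$ (Theorem 3.3). The upper bound comes from a multilinear inequality, proved with an explicit Bellman function.

(ii) **Optimal designs.** Among designs that ignore visit rates, alternation is optimal when $1/M$ is concave. A single change of the enrollment rule is optimal over long horizons when $1/M$ is convex (Proposition 3.4).

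(iii) **Minimax risk.** For responses of degree $r$, consistent estimation is possible exactly when $\int_0^\infty M^{2r}=\infty$, and the risk is then of order $1/\int_0^nM^{2r}$ (Corollary 5.3). For linear responses, the lower bound extends to finite populations with the same leading constant (Theorem 5.4).

(iv) **Estimation and inference.** One design attains these rates from aggregates alone, without knowledge of $M$. It comes with a test that is valid in finite samples (Theorem 5.1).

### 1.1 Related Work

**Experiments under interference.** Johari et al. (2022) analyze the bias of user-level randomization in marketplaces. Switchback designs address it by moving everyone between arms (Bojinov et al., 2023; Luo et al., 2024). Roll-outs identify interference by raising the treated fraction over time (Cortez et al., 2022; Boyarsky et al., 2023). We take from them the idea of fitting a polynomial in that fraction. Both families of designs switch users.

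The closest framework is that of bipartite experiments (Pouget-Abadie et al., 2019; Harshaw et al., 2023), with users as assignment units and days as outcome units. Harshaw et al. increase exposure variance heuristically on a graph known in advance, and prove consistency when the graph is sparse. Our graph is revealed online, and it is dense because frequent users appear on most days. To our knowledge, neither the optimal exposure variance nor a condition for consistency was known for sticky designs.

**Unseen users and Hardy operators.** The function $M$ is the expected missing mass of Good (1953). Masoero et al. (2024) use related species-sampling models to forecast participation in A/B tests. When all users have the same rate, a change of time turns the map from enrollment probabilities to the treated share into a weighted form of the identity minus Hardy's operator. Its $L^2$ isometry, known in statistics from Efron and Johnstone (1990), underlies Proposition 3.4. Strzelecki (2020) finds sharp weighted $L^p$ bounds for this operator by Bellman-type methods. We need a different inequality, for products of such operators with different rates acting on bounded functions.

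## 2 Problem Formulation

**Data.** The experiment lasts $n$ days, each with $m$ intervals. We measure time $s\in[0,n]$ on a clock that runs in proportion to expected traffic. Interval $I_{d,t}$ then has length $w_t>0$, with $\sum_tw_t=1$. A *visit* is an opening of the app.

For each interval, the platform reports the outcome averages $Y_{d,0}(t)$ and $Y_{d,1}(t)$ of the two arms, the demand and supply variables, and the share $f_d(t)$ of visits made by treated users. Under a fixed random split of a large market, this share is the treated fraction of Yu et al. (2026).

**Objective.** Let $\mathbb E_1$ and $\mathbb E_0$ denote expectations under global treatment and global control. We wish to estimate

$$\mathrm{GATE}=\mathbb E_1\sum_{t=1}^mY_{d,1}(t)-\mathbb E_0\sum_{t=1}^mY_{d,0}(t),$$

and to test

$$\mathrm{GATE}\le0\quad\text{against}\quad \mathrm{GATE}>0. \tag{1}$$

We optimize over both the design and the analysis.

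## 3 Identification

The response to the treated share can be separated from the baseline only if that share varies. We quantify the available variation under two assumptions.

**Assumption 3.1 (Visits).** Each user visits according to a Poisson process with her own constant rate. These processes are independent of one another and of the market shocks, and are unaffected by treatment.

**Assumption 3.2 (Sticky assignment).** A user's arm is chosen no later than her first visit and never changes. The choice may depend on visit rates, on all data available at that time, and on external randomization.

Assumption 3.1 is a user-level counterpart of treating days as independent replicates. Treatment may affect requests, completed rides and spending. Assumption 3.2 includes fixed splits, and also designs that use more information than a platform would have.

Except in Theorem 5.4, we model a large market as a continuum of users. Let $\mu$ be the distribution of the rate of the user behind a randomly chosen visit. It may be any probability measure on $[0,\infty)$, with an atom at zero representing one-time visitors. A visit at time $s$ by a user of rate $\lambda$ is her first with probability $e^{-\lambda s}$. Accordingly, define

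$$M(s)=\int e^{-\lambda s}\mu(d\lambda),\qquad H_k(n)=\int_0^nM(s)^k\,ds .$$

Let $p_\lambda(s)\in[0,1]$, a jointly measurable function, be the fraction of rate-$\lambda$ newcomers who are treated at time $s$. Its values on an interval may depend on the data from earlier intervals and on external randomization. The treated share of traffic is

$$f(s)=\int\Big\{e^{-\lambda s}p_\lambda(s)+\int_0^s\lambda e^{-\lambda x}p_\lambda(x)\,dx\Big\}\mu(d\lambda), \tag{2}$$

and $f_d(t)$ is its average over $I_{d,t}$. We measure variation by

$$J_n(p)=\min_c\int_0^n\{f(s)-c\}^2ds .$$

A fixed split has $J_n=0$. A balanced switchback, which is not sticky, has variation $n/4$.

**Theorem 3.3.** *For every $\mu$, $n$ and $p$, there is $c\in[0,1]$ such that*

$$\int_0^n\{f(s)-c\}^k\,ds\le\frac{H_k(n)}e\qquad\text{for all even }k\ge2. \tag{3}$$

*For each such $k$, the constant $1/e$ is the smallest possible. Moreover, for every $\mu$ and $n$,*

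$$\frac{H_2(n)}4\le\sup_pJ_n(p)\le\frac{H_2(n)}e .$$

The lower bound is approached by rapidly alternating the arm given to newcomers. Adaptation and full knowledge of the rates therefore improve on alternation by a factor of at most $4/e\approx1.47$. The theorem also shows that $J_n/n\to0$ for every sticky design unless $\mu$ has an atom at zero. Without such an atom, no sticky design can keep the day-to-day variance of the treated share bounded away from zero.

Call a design *rate-blind* if $p_\lambda$ does not depend on $\lambda$, and let $J_n^{\rm b}$ be the supremum of $J_n$ over these designs.

**Proposition 3.4.** *Suppose that $M$ is not constant.*

*(i) If $1/M$ is concave, then $J_n^{\rm b}=H_2(n)/4$ for every $n$.*

*(ii) If $1/M$ is convex, then $\lim_{n\to\infty}J_n^{\rm b}=\max_ssM(s)^2$. The limit is attained by treating all newcomers before a maximizing time and none after it.*

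## 4 Models for the outcome and state variables

Stack the two outcomes of interval $t$ and the demand and supply at its end in a vector $Z_d(t)\in\mathbb R^q$, so that $Y_{d,a}(t)=\ell_a^\top Z_d(t)$ for coordinate vectors $\ell_0,\ell_1$. We use the varying coefficient decision process

$$Z_d(t)=\gamma\big(t,f_d(t)\big)+\Phi(t)Z_d(t-1)+E_d(t),\qquad Z_d(0)=0. \tag{4}$$

Here $\gamma(t,\cdot)$ is an unknown vector of polynomials of degree at most $r$, where $r\ge1$. The shock $E_d(t)\sim N(0,\Sigma(t))$ is independent of the past and of the assignments made up to the end of $I_{d,t}$. It is a market-level shock, whose law does not depend on the design.

For $r=1$, this is a Gaussian version of the model of Yu et al. (2026), with a fixed initial state and no covariates. As in that model, interference acts through the treated share. We also allow the share to affect outcomes immediately. Higher degrees allow curvature due to congestion.

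Define $b_a(m)=\ell_a$ and $b_a(t)=\ell_a+\Phi(t+1)^\top b_a(t+1)$. Backward substitution in (4) expresses the daily totals as

$$R_{d,a}:=\sum_tY_{d,a}(t)=\sum_tb_a(t)^\top\big\{\gamma(t,f_d(t))+E_d(t)\big\}. \tag{5}$$

Consequently,

$$\mathrm{GATE}=P_1(1)-P_0(0),\qquad P_a(x)=\sum_tb_a(t)^\top\gamma(t,x).$$

Let $\Omega$ be the $2\times2$ covariance matrix of the noise in (5). Our bounds use

$$v_t(c)=\operatorname{Var}\Big[\{(1-c)^rb_1(t)-(-c)^rb_0(t)\}^\top E_d(t)\Big],\qquad V_-=\min_{0\le c\le1}\Big(\sum_t\sqrt{w_tv_t(c)}\Big)^2,$$

together with $V_+=\max(\Omega_{00},\Omega_{11})$ and $V_\Delta=\Omega_{11}-2\Omega_{01}+\Omega_{00}$. If $\Sigma(m)$ is nonsingular, then $V_->0$.

In the *benchmark case*, $r=1$, the shocks shift both arms' outcomes equally, and their variance is proportional to traffic, so that $v_t(c)=w_t\sigma^2$. Then $V_-=V_+=\sigma^2$ and $V_\Delta=0$.

## 5 Estimation and Inference

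**Estimation.** Reserve a random fraction $\varepsilon\in(0,1)$ of users as a panel, split it evenly at the outset, and report the arm averages from this panel. The two reported groups then remain representative throughout the experiment. Treat every other newcomer on day $d$ with probability $\pi_d$, where $\pi_d$ cycles through $0,1/r,\dots,1$.

By (2), the treated share equals a constant $f_d$ throughout day $d$, and

$$f_{d+1}-f_d=(1-\varepsilon)(\pi_{d+1}-\pi_d)M(d). \tag{6}$$

Let $\widehat P_a$ be the least squares polynomial of degree at most $r$ fitted to the pairs $(f_d,R_{d,a})$. Set

$$\widehat{\mathrm{GATE}}=\widehat P_1(1)-\widehat P_0(0).$$

**Inference.** Write $\widehat P_a(a)=\sum_dh_{a,d}R_{d,a}$. Let $\widehat\Omega$ be the residual covariance matrix with divisor $\nu=n-r-1$, and put

$$\widehat S^2=|h_1|^2\widehat\Omega_{11}-2h_0^\top h_1\widehat\Omega_{01}+|h_0|^2\widehat\Omega_{00}.$$

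At level $\delta<1/2$, reject the null in (1) when $\widehat{\mathrm{GATE}}>t_{\nu,1-\delta}\widehat S$, where $t_{\nu,1-\delta}$ is the Student quantile.

**Theorem 5.1.** *Under (4) with $n\ge r+2$, the estimator is unbiased and the test has size at most $\delta$. If $H_{2r}(n)>r+1$, then*

$$\operatorname{Var}(\widehat{\mathrm{GATE}})\le\frac{4(r+1)^2r^{2r}V_+}{(1-\varepsilon)^{2r}\{H_{2r}(n)-r-1\}}.$$

*If $r=1$ and $H_2(n)>1$, then*

$$\operatorname{Var}(\widehat{\mathrm{GATE}})\le\frac{V_\Delta}n+\frac{4V_+}{(1-\varepsilon)^2\{H_2(n)-1\}}.$$

The next theorem shows that no sticky design does much better.

**Theorem 5.2.** *Under (4), every sticky design and every estimator $\widehat G$ satisfy*

$$\sup_\gamma\mathbb E_\gamma(\widehat G-\mathrm{GATE})^2\ge\frac{e\,V_-}{H_{2r}(n)},$$

*even when $\mu$, $\Phi$ and $\Sigma$ are known.*

Yu et al. (2026) let the share enter only the state equations, whose errors are independent of the outcome errors. The proof applies to that submodel with $\Sigma(t)$ replaced by its state block in $V_-$.

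**Corollary 5.3.** *Suppose that $V_->0$.*

*(i) If $H_{2r}(\infty)=\infty$, the minimax mean squared error over sticky designs and estimators is of order $1/H_{2r}(n)$.*

*(ii) If $H_{2r}(\infty)<\infty$, no sequence of sticky designs and estimators is consistent at every $\gamma$. Nor does any sequence of sticky designs and tests of (1) have vanishing error probability at every $\gamma$ with $\mathrm{GATE}\ne0$.*

In a finite market, the treated share also fluctuates by chance. The following result bounds the value of these fluctuations.

**Theorem 5.4.** *Consider finitely many users with rates $\lambda_i>0$, under Assumptions 3.1 and 3.2. Put $K=\sum_i\lambda_i$, and let $\mu$ place mass $\lambda_i/K$ at each $\lambda_i$. Suppose that (4) holds with $r=1$ and with $f_d(t)$ equal to the realized treated share of visits, or to $1/2$ if there are none. Then every design and estimator satisfy*

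$$\sup_\gamma\mathbb E_\gamma(\widehat G-\mathrm{GATE})^2\ge\frac{V_-}{\big(\sqrt{H_2(n)/e}+5\sqrt{nm/K}\big)^2}.$$

The large-market lower bound thus remains valid to first order while $nm\ll KH_2(n)$, where $K$ is the expected number of visits per day.

Finally, randomizing the enrollment rule removes the need for independent or identically distributed days. Let the $\pi_d$ be independent fair coins, and put

$$\xi_d=2\pi_d-1,\qquad\rho_d=(1-\varepsilon)M(d-1)/2,\qquad z_d=f_d-\xi_d\rho_d .$$

The quantity $2\rho_d$ is observable as the share of day-$d$ traffic from non-panel users enrolled that day. The estimator below applies the exposure reweighting of Harshaw et al. (2023) conditionally on the past.

**Proposition 5.5.** *In place of (4), suppose that $R_{d,a}=P_{d,a}(f_d)$ for arbitrary fixed affine maps $P_{d,a}:[0,1]\to[0,1]$. Then*

$$\frac1n\sum_{d=1}^n\Big[R_{d,1}-R_{d,0}+\frac{\xi_d}{\rho_d}\{(1-z_d)R_{d,1}+z_dR_{d,0}\}\Big]$$

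*is unbiased for $n^{-1}\sum_d\{P_{d,1}(1)-P_{d,0}(0)\}$, with variance at most $n^{-2}\sum_d(1+1/\rho_d)^2$.*

These results have two limitations. They do not cover user turnover or treatments that change visit rates. They also leave open the exact minimax constant for a given population. In the benchmark case, the ratio of our upper and lower bounds tends to $4/e$ as $H_2(n)\to\infty$ and $\varepsilon\to0$.

## 6 Examples

The following examples are calculations from the results above and use no empirical data.

**Example 6.1 (A closed population).** Suppose that the rates across users have mean $\bar\lambda\in(0,\infty)$, so that $\mu$ is their size-biased distribution. For independent $\Lambda,\Lambda'\sim\mu$,

$$H_2(\infty)=\mathbb E\frac1{\Lambda+\Lambda'}\le\frac14\,\mathbb E\Big(\frac1\Lambda+\frac1{\Lambda'}\Big)\le\frac1{2\bar\lambda}.$$

In the benchmark case, a balanced daily switchback lasting $n_0$ days has variance $4\sigma^2/n_0$. By Theorem 5.2, *a sticky experiment of any length is worth at most $2/(e\bar\lambda)$ days of switchback*. If users open the app once a week on average, this is less than 5.2 days. For a finite market with $K=10^6$, $n=21$ and $m=24$, Theorem 5.4 gives less than 6.3 days.

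**Example 6.2 (Gamma-distributed rates).** If $\mu$ is a gamma distribution with shape $\kappa$, then $M(s)=(1+s/s_0)^{-\kappa}$ for some $s_0>0$. Proposition 3.4 covers this whole family. For $\kappa\le1$, alternation is optimal among rate-blind designs. For $\kappa\ge1$, the best long rate-blind experiment treats newcomers until time $s_0/(2\kappa-1)$, and

$$\lim_{n\to\infty}\frac{J_n^{\rm b}}{H_2(n)}=\Big(1-\frac1{2\kappa}\Big)^{2\kappa}.$$

This ratio rises from $1/4$ at $\kappa=1$ to $1/e$ as $\kappa\to\infty$, so it spans the range in Theorem 3.3.

**Example 6.3 (A long tail of rare users).** Suppose that $M(s)\asymp s^{\alpha-1}$ for large $s$, with $0<\alpha\le1$. The number of distinct users is proportional to $\int_0^nM$, and so grows like $n^\alpha$. For $V_->0$, Corollary 5.3 gives the following rates.

| Growth exponent | Minimax mean squared error |
|---|---|
| $\alpha>1-1/(2r)$ | of order $n^{2r(1-\alpha)-1}$ |
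| $\alpha=1-1/(2r)$ | of order $1/\log n$ |
| $\alpha<1-1/(2r)$ | bounded away from zero |

An unlimited supply of new users is therefore not enough. For $r=1$ and $\alpha>1/2$, Proposition 5.5 attains the same order $n^{1-2\alpha}$ with arbitrary bounded day effects.

# Appendix

## A Proofs of Propositions and Theorems

### A.1 Proof of Theorem 3.3

**Step 1: Centering.** Define

$$y_\lambda(s)=\int_s^n\lambda e^{-\lambda(x-s)}p_\lambda(x)\,dx+\tfrac12e^{-\lambda(n-s)},\qquad c=\int y_\lambda(0)\,\mu(d\lambda).$$

Then $0<y_\lambda<1$, $y_\lambda(n)=1/2$, and $y_\lambda'=\lambda(y_\lambda-p_\lambda)$ almost everywhere. Since $y_\lambda(0)=\int_0^s\lambda e^{-\lambda x}p_\lambda(x)dx+e^{-\lambda s}y_\lambda(s)$, equation (2) gives

$$f(s)-c=\int e^{-\lambda s}\{p_\lambda(s)-y_\lambda(s)\}\,\mu(d\lambda).$$

By Fubini's theorem, (3) follows once we prove that, for all $\lambda_1,\dots,\lambda_k\ge0$ with sum $\omega$,

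$$\int_0^ne^{-\omega s}\prod_{j=1}^k(p_{\lambda_j}-y_{\lambda_j})\,ds\le\frac1e\int_0^ne^{-\omega s}ds. \tag{7}$$

If $\omega=0$, every $y_{\lambda_j}$ equals $1/2$ and the product is at most $1/4$. Assume from now on that $\omega>0$, and put $\theta_j=\lambda_j/\omega$.

**Step 2: A Bellman function.** For $z\in\{0,1\}^k$ and $y\in(0,1)^k$, let $u_z(y)=\prod_j(z_j-y_j)$. This is positive exactly when $z$ has an even number of zeros. Two distinct such patterns $z,z'$ differ in at least two coordinates $i,j$. With $a=|z_i-y_i|$ and $b=|z_j-y_j|$, the Cauchy–Schwarz inequality gives

$$\sqrt{u_z}+\sqrt{u_{z'}}\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1<2/\sqrt e .$$

The sets $\{u_z\ge1/e\}$ are therefore disjoint. Define

$$B(y)=\begin{cases}-u_z(y)\log u_z(y)&\text{if }u_z(y)>1/e\text{ for some }z,\\ 1/e&\text{otherwise.}\end{cases}$$

The function $-u\log u$ attains its maximum $1/e$ at $u=1/e$, with zero derivative. Hence $B$ is continuously differentiable, $B\le1/e$, and $B(\frac12,\dots,\frac12)=1/e$.

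**Step 3: The Bellman inequality.** We claim that, for all $y\in(0,1)^k$ and $p\in[0,1]^k$,

$$\prod_j(p_j-y_j)+\sum_j\theta_j(y_j-p_j)\,\partial_jB(y)\le B(y). \tag{8}$$

The left side is affine in each $p_j$, so we may take $p\in\{0,1\}^k$. If every $u_z(y)\le1/e$, then $\nabla B(y)=0$ and (8) holds.

Otherwise, $u_z(y)>1/e$ for some $z$. Replace $(p_j,y_j)$ by $(1-p_j,1-y_j)$ at the zeros of $z$. There is an even number of them, so this preserves $B$, the product and the sum in (8). We may thus assume that $u:=\prod_j(1-y_j)>1/e$. Put

$$x_j=\frac{y_j}{1-y_j},\qquad L=-\log u=\sum_j\log(1+x_j)\in(0,1).$$

Then $B=uL$ and $\partial_jB=(1-L)u/(1-y_j)$. With $D=\{j:p_j=0\}$, inequality (8) divided by $u$ reads

$$(-1)^{|D|}\prod_{j\in D}x_j+(1-L)\Big(\sum_{j\in D}\theta_jx_j-\sum_{j\notin D}\theta_j\Big)\le L. \tag{9}$$

If $D$ is empty, this is an equality.

If $D$ is not empty, relabel so that $x_1\ge x_2\ge\dots\ge x_k$. Since $(1+x_2)^2\le e^L<e$, we have $x_2<1$. The first term of (9) is then at most $x_1x_2$, because it is negative for odd $|D|$ and has at least two factors for even $|D|$. The second term is at most $(1-L)x_1$. It remains to show that $x_1(1+x_2)\le L(1+x_1)$.

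Let $A=\log(1+x_1)\le L$. We have $x_1/(1+x_1)\le A$ and $1+x_2\le e^{L-A}$. Since $a\mapsto ae^{-a}$ increases on $[0,1]$,

$$\frac{x_1(1+x_2)}{1+x_1}\le Ae^{-A}e^L\le L .$$

This proves (8).

**Step 4: Integration.** Along the path $y(s)=(y_{\lambda_j}(s))_j$, inequality (8) says that, almost everywhere,

$$\omega e^{-\omega s}\prod_j(p_{\lambda_j}-y_{\lambda_j})\le-\frac d{ds}\big\{e^{-\omega s}B(y(s))\big\}.$$

The integral of the right side is $B(y(0))-e^{-\omega n}/e\le(1-e^{-\omega n})/e$. This proves (7), and hence (3).

**Step 5: Sharpness and the lower bound.** Let all users have rate $\lambda>0$, and treat exactly those who arrive before $s_1=1/(k\lambda)$. Then $f=1$ before $s_1$ and $f=1-e^{-\lambda s_1}$ afterwards. As $n\to\infty$,

$$\min_c\int_0^n(f-c)^k\to s_1e^{-k\lambda s_1}=\frac1{ek\lambda}=\frac{H_k(\infty)}e .$$

For general $\mu$ and a rate-blind design, (2) gives

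$$f(s)-\tfrac12=\{p(s)-\tfrac12\}M(s)+\int_0^s(p-\tfrac12)|M'| .$$

Take $p(s)=\mathbf 1\{\lfloor js\rfloor\text{ is even}\}$ and let $j\to\infty$. The integral of $p-\frac12$ against any integrable function tends to zero. Hence the last term tends to zero boundedly, and the mean of $f$ tends to $1/2$. Therefore $J_n(p)\to H_2(n)/4$. ∎

### A.2 Proof of Proposition 3.4

For a constant $c$ chosen below, put $M_1(s)=c-\int_0^sp|M'|$ and $M_0=M-M_1$. Then

$$M_1'=pM',\qquad M_0'=(1-p)M',\qquad f-c=pM_0-(1-p)M_1 .$$

Let $Q=M_0M_1/M$ and $W=1/(1/M)'=-M^2/M'$. Differentiation gives $Q'=(M_1'M_0^2+M_0'M_1^2)/M^2$. By convexity of the square,

$$(f-c)^2\le pM_0^2+(1-p)M_1^2=-WQ'. \tag{10}$$

(i) Choose $c$ so that $M_1(n)=M(n)/2$. Then $U=M/4-Q$ is nonnegative and vanishes at $n$. Concavity of $1/M$ makes $W$ nondecreasing. Integrating (10) by parts,

$$\int_0^n(f-c)^2\le\frac{H_2(n)}4+\int_0^nWU'=\frac{H_2(n)}4-W(0+)U(0)-\int_0^nW'U\le\frac{H_2(n)}4 .$$

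Step 5 of Appendix A.1 gives the reverse bound.

(ii) Now $W$ is bounded and nonincreasing, and $M(s)=O(1/s)$. Extend $p$ by zero after time $n$, and take $c=\int_0^\infty p|M'|$. Both $M_0$ and $M_1$ are nonnegative and nonincreasing, so both are at most $\bar c=\max(c,1-c)$. Since they sum to $M$,

$$Q\ge\bar Q:=\bar c\,(M-\bar c)_+/M,$$

with equality at $0$ and at $\infty$. Integration by parts gives

$$-\int_0^\infty W(Q-\bar Q)'=\int_0^\infty W'(Q-\bar Q)\le0.$$

Let $s_1$ solve $M(s_1)=\bar c$. Then $-W\bar Q'$ equals $\bar c^2$ before $s_1$ and zero afterwards. By (10), $J_n(p)\le s_1M(s_1)^2$.

Conversely, treating newcomers until time $s<n$ gives $J_n=s(1-s/n)M(s)^2$, which tends to $sM(s)^2$. ∎

### A.3 Proof of Theorem 5.1

By (6), $f_1<\dots<f_{r+1}$. Thus (5) is a Gaussian regression with a fixed design of full rank, and the estimator is unbiased.

**General degree.** The $j$th complete cycle of $r+1$ days supplies $r+1$ shares separated by at least $g_j=(1-\varepsilon)M(j(r+1))/r$. Let $P$ have degree at most $r$, and let $a\in\{0,1\}$. Lagrange interpolation and the Cauchy–Schwarz inequality give

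$$\sum_{d\text{ in cycle }j}P(f_d)^2\ge\frac{g_j^{2r}}{r+1}P(a)^2 .$$

Since $M$ is nonincreasing and at most one, the sum over complete cycles satisfies

$$\sum_jM(j(r+1))^{2r}\ge\frac{H_{2r}(n)-r-1}{r+1}.$$

The leverage formula for least squares now yields

$$|h_a|^2=\sup_{P\ne0}\frac{P(a)^2}{\sum_dP(f_d)^2}\le\frac{(r+1)^2r^{2r}}{(1-\varepsilon)^{2r}\{H_{2r}(n)-r-1\}}.$$

The first bound follows because the variance is at most $V_+(|h_0|+|h_1|)^2$.

**Degree one.** Let bars denote averages over days. The estimator equals $\bar R_1-\bar R_0$ plus the fitted slope of $(1-\bar f)R_{d,1}+\bar fR_{d,0}$ on $f_d$. These two terms are uncorrelated. The first has variance $V_\Delta/n$, and the second has variance at most $V_+/\sum_d(f_d-\bar f)^2$. By (6),

$$4\sum_{d=1}^n(f_d-\bar f)^2\ge\sum_{d=1}^{n-1}(f_{d+1}-f_d)^2=(1-\varepsilon)^2\sum_{d=1}^{n-1}M(d)^2\ge(1-\varepsilon)^2\{H_2(n)-1\}.$$

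**Size of the test.** We use the convexity argument of Mickey and Brown (1966). Let $S^2$ be the variance of the estimator. If $S=0$, the test never rejects under the null.

Otherwise, $\nu\widehat\Omega$ is Wishart and independent of the estimator. Diagonalizing the quadratic form that defines $\widehat S^2$ gives $\widehat S^2/S^2=\theta X_1+(1-\theta)X_2$ in distribution, where $\theta\in[0,1]$ and each $X_i\sim\chi^2_\nu/\nu$. Let $\Psi$ be the standard normal upper tail, and let $t=t_{\nu,1-\delta}>0$. The map $x\mapsto\Psi(t\sqrt x)$ is convex. Under the null, the rejection probability is therefore at most

$$\mathbb E\,\Psi(t\widehat S/S)\le\mathbb E\,\Psi(t\sqrt{X_1})=\delta.\qquad∎$$

### A.4 Proofs of Theorem 5.2 and Corollary 5.3

Write $E_d(t)=\Sigma(t)^{1/2}\zeta_d(t)$ with $\zeta_d(t)$ standard normal. Put a prior on $\gamma(t,x)=\Sigma(t)^{1/2}g(t,x)$ by giving the polynomials $g$ independent $N(0,1/\eta)$ coefficients. Reveal the vectors $g(t,f_d(t))+\zeta_d(t)$, which determine the reported data. Reveal also all assignments and external randomization.

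The conditional law of each assignment given the past does not involve $g$. The posterior of $g$ is therefore Gaussian, with precision form

$$\mathcal P(\Delta)=\sum_{d,t}|\Delta(t,f_d(t))|^2+\eta\,|\mathrm{coef}(\Delta)|^2 .$$

The GATE is a linear functional $\mathcal L(g)$, and its posterior variance is $\sup_{\Delta\ne0}\mathcal L(\Delta)^2/\mathcal P(\Delta)$.

For any $c\in[0,1]$, take $\Delta(t,x)=\sqrt{w_t}\,(x-c)^ru_t$. Here $u_t$ is the unit vector in the direction of $\Sigma(t)^{1/2}\{(1-c)^rb_1(t)-(-c)^rb_0(t)\}$, or any unit vector if that is zero. Then $\mathcal L(\Delta)=\sum_t\sqrt{w_tv_t(c)}$ and $|\mathrm{coef}(\Delta)|^2\le4^r$. On every data path, and for every $c\in[0,1]$,

$$\operatorname{Var}(\mathrm{GATE}\mid\text{data})\ge\frac{V_-}{\sum_{d,t}w_t\{f_d(t)-c\}^{2r}+4^r\eta}. \tag{11}$$

Choose $c$ by applying Theorem 3.3 to the realized $p$. Jensen's inequality on each interval bounds the sum in (11) by $H_{2r}(n)/e$. The maximal risk is at least the expected posterior variance, so letting $\eta\to0$ proves Theorem 5.2.

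Part (i) of the corollary follows from Theorems 5.1 and 5.2.

For part (ii), fix $\eta=1$. By (11), the posterior of the GATE is normal, with some mean $G_n$ and a standard deviation of at least $\varsigma>0$, where $\varsigma$ does not depend on $n$ or the design. Under the prior, every estimator then has an error of at least $\varsigma$ with probability at least $2\Psi(1)$. By convexity of $\Psi$ on $[0,\infty)$, every test errs with probability at least

$$\mathbb E\,\Psi(|G_n|/\varsigma)\ge\Psi(\mathbb E|G_n|/\varsigma)\ge\Psi(\mathbb E|\mathrm{GATE}|/\varsigma)>0 .$$

The GATE is nonzero almost surely under the prior. By dominated convergence, either form of pointwise consistency would contradict the corresponding bound. ∎

### A.5 Proof of Theorem 5.4

Regard the realized shares as a step function $\tilde f$ in $L^2[0,n]$, and put $\tilde J=\min_c\|\tilde f-c\|^2$. The minimizing $c$ lies in $[0,1]$. The law of the visits does not involve $g$, so (11) still holds when they are revealed. By Jensen's inequality, the maximal risk is at least $V_-/(\mathbb E\sqrt{\tilde J}+2\sqrt\eta)^2$. It therefore suffices to show that, for every $\gamma$,

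$$\mathbb E\sqrt{\tilde J}\le\sqrt{H_2(n)/e}+5\sqrt{nm/K}. \tag{12}$$

**Step 1: Return visits.** Let $N_i$ be the visit process of user $i$, let $\tau_i$ be her first visit, and let $A_i$ be her arm. Define a step function $F$ by

$$F_I=\frac1{K|I|}\sum_{i:\tau_i\le n}A_i\big[\mathbf 1\{\tau_i\in I\}+\lambda_i|I\cap(\tau_i,\infty)|\big].$$

Let $N_I$ and $C_I$ count all visits and treated visits in the interval $I$. Then

$$\Big|\tilde f_I-\frac{C_I}{K|I|}\Big|\le\Big|\frac{N_I}{K|I|}-1\Big|,$$

and the right side has second moment $1/(K|I|)$. Also,

$$C_I-K|I|F_I=\sum_i\int_IA_i\mathbf 1\{s>\tau_i\}\,(dN_i-\lambda_i\,ds).$$

The integrands are predictable and lie in $[0,1]$, so this has second moment at most $K|I|$. Summing both errors over the $nm$ intervals gives $\mathbb E\|\tilde f-F\|\le2\sqrt{nm/K}$.

**Step 2: Removing the design.** Let $\mathcal B$ be the set of functions $\phi$ that are constant on each interval and satisfy $\int\phi=0$ and $\|\phi\|\le1$. Then $\sqrt{\tilde J}=\sup_{\phi\in\mathcal B}\langle\phi,\tilde f\rangle$. Let $I_i$ be the interval containing $\tau_i$, and put

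$$\psi_i=\mathbf 1\{\tau_i\le n\}\big(\mathbf 1_{I_i}/|I_i|-\lambda_i\mathbf 1_{[0,\tau_i]}\big).$$

Since $\int\phi=0$,

$$\langle\phi,F\rangle=\frac1K\sum_{i:\tau_i\le n}A_i\langle\phi,\psi_i\rangle\le X(\phi):=\frac1K\sum_i\langle\phi,\psi_i\rangle_+ .$$

The summands of $X(\phi)$ are independent and do not involve the design. Moreover,

$$\mathbb EX(\phi)=\int\!\!\int_0^ne^{-\lambda s}\Big\{\phi(s)-\lambda\int_0^s\phi\Big\}_+ds\,\mu(d\lambda).$$

By Fubini's theorem, this equals $\langle\phi,f\rangle$ for the share (2) generated by $p_\lambda(s)=\mathbf 1\{\phi(s)>\lambda\int_0^s\phi\}$. Theorem 3.3 thus gives $\mathbb EX(\phi)\le\sqrt{H_2(n)/e}$.

**Step 3: Uniformity in $\phi$.** Let $\epsilon_i$ be independent random signs. We use two standard inequalities (Boucheron et al., 2013, Section 11.3).

- *Symmetrization.* For independent integrable processes $X_i$, $\ \mathbb E\sup\sum_i(X_i-\mathbb EX_i)\le2\,\mathbb E\sup\sum_i\epsilon_iX_i$.
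- *Contraction.* For any bounded set of vectors $x$, $\ \mathbb E\sup_x\sum_i\epsilon_i(x_i)_+\le\mathbb E\sup_x\sum_i\epsilon_ix_i$.

The cross term in $\|\psi_i\|^2$ is nonpositive, so

$$\mathbb E\|\psi_i\|^2\le\sum_I\frac{\mathbb P(\tau_i\in I)}{|I|}+\lambda_i^2\,\mathbb E\tau_i\le\lambda_i(nm+1).$$

It follows that

$$\mathbb E\sup_{\phi\in\mathcal B}\{X(\phi)-\mathbb EX(\phi)\}\le\frac2K\,\mathbb E\Big\|\sum_i\epsilon_i\psi_i\Big\|\le2\sqrt{\frac{nm+1}K}.$$

Adding the bounds from the three steps proves (12), since $2+2\sqrt2<5$. ∎

### A.6 Proof of Proposition 5.5

By (2), $z_d$ lies in $[0,1]$ and is determined by the coins before day $d$. Given those coins, $f_d=z_d+\xi_d\rho_d$ with $\xi_d$ a fair sign. Hence $R_{d,a}$ has conditional mean $P_{d,a}(z_d)$, and $\xi_dR_{d,a}/\rho_d$ has conditional mean equal to the slope of $P_{d,a}$.

The $d$th summand therefore has conditional mean $P_{d,1}(1)-P_{d,0}(0)$. Its absolute value is at most $1+1/\rho_d$. The centered summands are martingale differences, so their variances add. ∎
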